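\documentclass[letterpaper,11pt]{amsart}
\usepackage{amssymb}
\usepackage[round]{natbib}

\title[Sampling that depends on the mutations]{Inferring Conjunctive Bayesian Networks When Sampling Depends on the Mutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Exit}{\mathrm{Exit}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{abstract}
Models for accumulating mutations usually assume that the unknown time at which a genotype is sampled is independent of the mutations. We study the continuous time conjunctive Bayesian network when the sampling time is an arbitrary unknown finite stopping time. If every mutation is seen and no sampled genotype carries all minimal mutations, then the genotype distribution determines the rates and the sampling hazards up to one common factor. It also determines the poset, except for relations that sampling never allows to be tested. Given the poset, bounded rates, and frequencies bounded below, a one-pass algorithm estimates each log rate from $N$ genotypes with mean squared error $O(1/N+\eps^2)$. Here $\eps$ is the probability that a genotype carries more than a fixed fraction of a chosen set of minimal mutations. The constant does not depend on the number of mutations, the poset, or the sampling rule, and the term $\eps^2$ is unavoidable. Identifiability of rates extends to acyclic networks with a known ordering, given either observed sampling times with light tails or neutral mutations that never all occur.
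\end{abstract}

\maketitle

\section{Introduction}

A tumor is sequenced after it has been diagnosed, and it is diagnosed when it has grown, spread, or caused symptoms. These changes are produced by the mutations that the sequencing then reveals. Mutations that hasten diagnosis can therefore appear to exclude each other even if they arise independently \citep{Schill2024}.

In HIV infection, resistance testing is prompted by the failure of therapy. The failure is itself caused by resistance mutations.

In both settings, the process under study decides when it will be observed. The statistical models in use mostly assume otherwise. \citet{BS2009} introduced the continuous time conjunctive Bayesian network (CT-CBN), in which a mutation arises at a constant rate once its predecessors in a poset are present. They pointed out that sampling in HIV follows the appearance of several mutations, and they modeled the sampling time as an independent exponential variable. This convention was carried over to hidden and large-scale CBNs \citep{Gerstung2009,Montazeri2016} and to mutual hazard networks \citep{Schill2020}. Some such assumption seems indispensable. An unrestricted sampling mechanism has a free parameter for every genotype, and dependent censoring is a classical source of non-identifiability \citep{Tsiatis1975,Yandell1982}.

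In this paper, we show that the CT-CBN can be inferred without a model for sampling. The sampling time may depend in any way on the past of the process and on hidden random factors, and it is not observed. In place of a sampling model we use a condition on the genotype distribution itself: no sampled genotype carries all the minimal mutations. We prove that the relative rates of the observed mutations are then identifiable, for every poset and all parameter values. The poset is identifiable as far as the sampled process ever tests it, and the relative hazard of being sampled is identifiable for every genotype that is visited.

The result is stable when the condition holds only approximately. Let $\eps$ be the probability that a genotype carries more than a fixed fraction of a reference set of minimal mutations. For a given poset, with bounded rates and frequencies bounded below, we estimate each log rate from $N$ genotypes with mean squared error $O(1/N+\eps^2)$, uniformly over all posets and sampling rules. If sampling times are bounded, then $\eps$ is exponentially small in the size of the reference set. Thus $O(\log N)$ reference mutations give the error order $1/N$ that one would have if every mutation time were recorded. The algorithm takes linear time per genotype and does not use the lattice of order ideals.

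The closest earlier work is that of \citet{Schill2024}. They add to a mutual hazard network an observation event whose rate is a product of one factor per mutation, and they use regularization to choose among fits. Their networks may have cycles and ours may not, but our sampling rules are unrestricted. \citet{Gotovos2021} proposed using independent mutations as a background clock under independent exponential sampling. Our reference mutations play a related role. In animal carcinogenicity experiments, a parametric onset time for a single tumor has been combined with unspecified death hazards, using observed death times and a terminal sacrifice \citep{Portier1987}. In reliability theory, component lifetimes have been recovered from autopsy data when the failure time and the rule for failure are known \citep{Meilijson1981}. Our equations come from optional stopping, as in the identity of \citet{Wald1944}. The new point is that these equations have a sign structure that no sampling rule can alter.

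We define the model in Section~2 and prove identifiability in Section~3. Section~4 treats estimation. In Section~5, we ask which rates of the exponentially censored model survive when its sampling assumption is dropped, and we find a threshold at frequency one half. Section~6 extends identifiability to acyclic networks and to known sampling times. Section~7 discusses the assumptions.

\section{Informative Censoring}

We first recall the CT-CBN. Let $P$ be a poset on $[n]$, and let $\pa(i)$ be the set of all predecessors of $i$. Given rates $\lambda\in\mathbb{R}^n_{>0}$ and independent variables $Z_i\sim\Exp(\lambda_i)$, mutation $i$ occurs at time
\[
X_i=\max_{j\in\pa(i)}X_j+Z_i ,
\]
where an empty maximum is zero. The genotype $S_t=\{i:X_i\le t\}$ is a Markov chain on the lattice $J(P)$ of order ideals. We write $S+j$ and $S-j$ for adding and removing an element, $\Exit(S)=\{j\notin S:\pa(j)\subseteq S\}$, and $\lambda_A=\sum_{j\in A}\lambda_j$. The generator of the chain is
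\[
Q_\lambda f(S)=\sum_{j\in\Exit(S)}\lambda_j\,\Delta_jf(S),\qquad \Delta_jf(S)=f(S+j)-f(S).
\]

A \emph{sampling rule} is an almost surely finite stopping time $\tau$ in any filtration for which $S_t$ is a Markov chain with this generator. So $\tau$ may use the order and times of past mutations and additional random information, but it cannot foresee future mutations. We observe only $S_\tau$. Let $p$ be its distribution, and let $\pi_i=\Prob(i\in S_\tau)$ be the \emph{frequency} of $i$. The censored model of \citet{BS2009} is the case of an independent $\tau\sim\Exp(\lambda_s)$.

\begin{ex}\label{ex:running}
Take three mutations with no relations and equal rates. Sample as soon as mutation $1$ is present or two mutations are present. Then
\[
p(\{1\})=p(\{2,3\})=\tfrac13,\qquad p(\{1,2\})=p(\{1,3\})=\tfrac16 .
\]
The frequencies are $2/3$, $1/2$, $1/2$. Under independent exponential sampling they would equal $\lambda_i/(\lambda_i+\lambda_s)$, which gives the wrong conclusion $\lambda_1=2\lambda_2$.
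\end{ex}

A sampling rule affects $p$ only through the \emph{occupation times}
\[
a(S)=\E\int_0^\tau\one\{S_t=S\}\,dt\qquad(S\ne[n]).
\]
We set $a([n])=0$, and $a(S)=p(S)=0$ for $S\notin J(P)$. By optional stopping, $\lambda_ja(S)$ is the probability that the transition $S\to S+j$ is made by time $\tau$, for $j\in\Exit(S)$. The probability $v(S)$ that $S$ is visited by time $\tau$ can be computed from the ways of leaving $S$ or from the ways of entering it. Hence, for $S\in J(P)$,
\begin{equation}\label{eq:balance}
v(S)=p(S)+\lambda_{\Exit(S)}\,a(S)=\one\{S=\emptyset\}+\sum_{j\in S}\lambda_j\,a(S-j).
\end{equation}
Equivalently, every function $f$ on $J(P)$ satisfies Dynkin's formula
\begin{equation}\label{eq:dynkin}
\sum_Sp(S)f(S)-f(\emptyset)=\sum_Sa(S)\,Q_\lambda f(S).
\end{equation}
The following converse is an elementary case of the theorem of \citet{Rost1971}.

\begin{prop}\label{prop:rost}
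For every distribution $p$ on $J(P)$ and every $\lambda$, the equations \eqref{eq:balance} have a unique real solution $a$ with $a([n])=0$. Some sampling rule produces $p$ if and only if $a\ge0$.
\end{prop}

\begin{proof}
The equations for $S\ne[n]$ determine $a$ by induction on $|S|$, and the equation for $[n]$ follows by summing them. Nonnegativity is clearly necessary. If $a\ge0$, sample at rate $p(S)/a(S)$ while in state $S$, and sample immediately if $a(S)=0$. By induction on $|S|$, this rule visits $S$ with probability $v(S)$, spends expected time $a(S)$ there, and stops there with probability $p(S)$.
\end{proof}

When $a\ge0$, we call $(P,\lambda,a)$ an \emph{explanation} of $p$. For a visited genotype, we call $p(S)/a(S)\in[0,\infty]$ its \emph{sampling hazard}. For a rule that depends on the history, this is the average hazard in state $S$. If $(P,\lambda,a)$ is an explanation, then so is $(P,s\lambda,a/s)$ for every $s>0$. This is a change in the unit of time.

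\begin{rmk}
Suppose that all mutation intensities are multiplied by a common nonnegative predictable process $Y_t$, which might represent tumor size or a mutator phenotype. Then \eqref{eq:balance} still holds, with $Y_t\,dt$ in place of $dt$ in the definition of $a$. So $p$ is explained by the same $P$ and $\lambda$, and the statements about $P$ and $\lambda$ in Theorems~\ref{thm:main} and~\ref{thm:est} also hold in this larger model.
\end{rmk}

\section{Identifiability}

The idea of this section is to undo sampling by letting the sampled genotypes evolve further. Fix a set $B$ of $m\ge2$ minimal elements of $P$, the \emph{reference mutations}, and an integer $1\le k\le m-1$. Call a genotype $S$ \emph{open} if $|S\cap B|<k$. Let $\rho$ be the first time at which the chain is not open. The \emph{completion} of $S$ under a trial rate vector $\mu$ is the state $S_\rho$ of the chain with generator $Q_\mu$ started at $S$. A genotype that is not open is its own completion. Define
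\[
h_i^\mu(S)=\Prob_{\mu,S}(i\notin S_\rho),\qquad
F_i(\mu)=\sum_Sp(S)\,h_i^\mu(S)-h_i^\mu(\emptyset).
\]
Thus $F_i$ compares completed data with the completed wild type. It depends on the sampling rule only through $p$, and so does the \emph{overshoot probability}
\[
\eps=\Prob(|S_\tau\cap B|>k).
\]
For a given explanation, we also put $\eps_i=\Prob(\rho<X_i\le\tau)$. This is at most the probability that $S_\tau$ is not open, and $\eps_i\le\eps$ for $i\in B$.

\begin{lem}\label{lem:general}
Let $(P,\lambda,a)$ explain $p$. For every $\mu$ and $i$,
\begin{equation}\label{eq:general}
F_i(\mu)+\eps_i=\sum_j(\lambda_j-\mu_j)D_{ij},\qquad
D_{ij}=\sum_{\substack{S\ \mathrm{open}\\ j\in\Exit(S)}}a(S)\,\Delta_jh_i^\mu(S).
\end{equation}
Here $D_{ij}=0$ unless $j\in B$ or $j\preceq i$, and
\begin{equation}\label{eq:Dbounds}
\lambda_j|D_{ij}|\le\max_{\substack{S\ \mathrm{open}\\ j\in\Exit(S)}}|\Delta_jh_i^\mu(S)|,\qquad
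-\lambda_iD_{ii}\ge(\pi_i-\eps_i)\min_{S\not\ni i}h_i^\mu(S).
\end{equation}
\end{lem}

\begin{proof}
Apply \eqref{eq:dynkin} to $h=h_i^\mu$. At an open $S$, conditioning on the first jump gives $Q_\mu h(S)=0$, so $Q_\lambda h(S)=(Q_\lambda-Q_\mu)h(S)$. At all other genotypes, $h(S)=\one\{i\notin S\}$ and $Q_\lambda h(S)=-\lambda_i\one\{i\in\Exit(S)\}$. These genotypes contribute $-\eps_i$ in total, which proves \eqref{eq:general}.

The function $h$ depends only on the intersection of $S$ with the ideal $B\cup\pa(i)\cup\{i\}$, which gives the vanishing statement. Finally, the sum of $\lambda_ja(S)$ over the open $S$ with $j\in\Exit(S)$ is $\pi_j-\eps_j\le1$, and $\Delta_ih(S)=-h(S)$. This gives \eqref{eq:Dbounds}.
\end{proof}

Outside $B$, the equations \eqref{eq:general} are triangular. Inside $B$ they are all coupled, but they have the form of score equations for paired comparisons \citep{Bradley1952}. The sampling rule changes only the weight of each pair. For distinct $i,j\in B$ and an open $S$ containing neither, let
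\[
g_{ij}^\mu(S)=\Prob_{\mu,S}\bigl(\rho=\min(X_i,X_j)\bigr).
\]
This probability is positive because $k\le m-1$.

\begin{lem}\label{lem:pairs}
Let $(P,\lambda,a)$ explain $p$. For every $\mu$ and every $i\in B$,
\begin{equation}\label{eq:pairs}
F_i(\mu)+\eps_i=\sum_{j\in B-i}w_{ij}\left(\frac{\mu_i}{\mu_i+\mu_j}-\frac{\lambda_i}{\lambda_i+\lambda_j}\right),
\end{equation}
with weights $w_{ij}=w_{ji}\ge(\pi_i-\eps_i)\min_Sg_{ij}^\mu(S)$.
\end{lem}

\begin{proof}
Let $S$ be open with $i\notin S$, and let $j\in B\setminus S$ with $j\ne i$. Run the chains from $S$ and from $S+j$ with the same exponential variables. The completion lacks $i$ exactly when $k$ other reference mutations are present before $X_i$. So the two completions disagree about $i$ exactly when $\rho=X_i<X_j$ in the run from $S$. In that case only the run from $S+j$ lacks $i$. The minimum of two independent exponential variables is independent of which one attains it. Therefore
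\[
\Delta_jh_i^\mu(S)=g^\mu_{ij}(S)\,\frac{\mu_i}{\mu_i+\mu_j}.
\]
We now subtract $(\lambda_i/\mu_i)Q_\mu h_i^\mu(S)=0$ from $Q_\lambda h_i^\mu(S)$. This cancels the term $j=i$ and leaves
\[
Q_\lambda h_i^\mu(S)=\sum_{j\in B\setminus(S+i)}g^\mu_{ij}(S)\,\frac{\lambda_j\mu_i-\lambda_i\mu_j}{\mu_i+\mu_j}.
\]
If $i\in S$, then $Q_\lambda h_i^\mu(S)=0$. Summing against $a(S)$ over the open $S$ gives \eqref{eq:pairs} with
\[
w_{ij}=(\lambda_i+\lambda_j)\sum_{S\ \mathrm{open},\ i,j\notin S}a(S)\,g^\mu_{ij}(S).
\]
Without the factors $g^\mu_{ij}(S)$, this expression is the probability that $\min(X_i,X_j)\le\min(\tau,\rho)$, which is at least $\pi_i-\eps_i$.
\end{proof}

To state the main theorem, define a relation $\widehat P$ from $p$ as follows: $u$ precedes or equals $w$ if every genotype in the support of $p$ that contains $w$ also contains $u$. This is the largest compatible order, as used by \citet{BES2007}.

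\begin{thm}\label{thm:main}
Let $(P,\lambda,a)$ explain $p$. Suppose that all frequencies are positive and that no genotype in the support of $p$ contains all minimal elements of $P$.
\begin{enumerate}
\item[(a)] The relation $\widehat P$ is a poset with the same minimal elements as $P$, and $(\widehat P,\lambda,a)$ explains $p$. If $a(\pa(i))>0$ for every $i$, then $\widehat P=P$.
\item[(b)] Every explanation $(P',\lambda',a')$ of $p$ has $\lambda'=s\lambda$ and $a'=a/s$ for some $s>0$. The posets $P$ and $P'$ have the same exit set at every $S$ with $a(S)>0$.
\end{enumerate}
In particular, $p$ determines the probability that any given transition is made before sampling, and it determines all rates and sampling hazards up to one common factor.
\end{thm}

Nothing is assumed about the competing explanation in (b). The proof first settles the poset, then the rates of the minimal elements by a maximum principle, and then the other rates by induction.

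\begin{proof}
Let $M$ be the set of minimal elements of $P$. Since the frequencies are positive, $|M|\ge2$ and $a(\emptyset)>0$. Call $S$ \emph{visited} if $v(S)>0$. Each visited genotype lies in some genotype of the support, so none contains $M$. If $a(S)>0$, then $S$ and all $S+j$ with $j\in\Exit(S)$ are visited. Hence
\begin{equation}\label{eq:two}
a(S)>0\quad\Longrightarrow\quad|M\setminus S|\ge2.
\end{equation}

(a) Let $S$ be visited and $u\notin S$. Choose a maximal visited $T\supseteq S$ with $u\notin T$. If $a(T)>0$, then \eqref{eq:two} provides $b\in M\setminus T$ with $b\ne u$, and $T+b$ is visited. This is impossible, so $a(T)=0$ and $p(T)=v(T)>0$. Thus $u$ precedes no element of $S$ in $\widehat P$. We have shown that every visited genotype is closed downward in $\widehat P$.

The relation $\widehat P$ is reflexive and transitive and contains $P$. Let $u\ne w$. Since $\pi_w>0$ and mutations arise one at a time, some visited genotype contains exactly one of $u$ and $w$. So $\widehat P$ is antisymmetric.

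If $a(S)>0$, then each $S+j$ with $j\in\Exit(S)$ is visited and is therefore an ideal of $\widehat P$. So $P$ and $\widehat P$ have the same exit set at $S$. The equations \eqref{eq:balance} for the two posets then have the same nonzero terms, and $(\widehat P,\lambda,a)$ explains $p$. The case $S=\emptyset$ shows that the minimal elements agree. If $a(\pa(i))>0$, then $\pa(i)+i$ is an ideal of $\widehat P$, so $i$ has no additional predecessors in $\widehat P$.

(b) As $p$ is supported on $J(P')$, every relation of $P'$ holds in $\widehat P$. So the elements of $M$ are minimal in $P'$, and the second explanation also satisfies the hypothesis. By the proof of (a), each of $P$ and $P'$ has the exit sets of $\widehat P$ wherever its occupation time is positive. We may therefore assume $P=P'=\widehat P$.

Take $B=M$ and $k=|M|-1$. By \eqref{eq:two}, all $\eps_i$ vanish in both explanations. Lemma~\ref{lem:general}, applied to the second explanation, gives $F_i(\lambda')=0$ for all $i$. We now compute $F_i(\lambda')$ from the first explanation.

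Choose $i\in M$ maximizing $\lambda'_i/\lambda_i$. In \eqref{eq:pairs} with $\mu=\lambda'$, all weights are positive and all brackets are nonnegative. The sum is zero, so $\lambda'_j/\lambda_j$ is constant on $M$. Rescale the second explanation so that this constant is one. If $\lambda'\ne\lambda$, choose $i$ minimal in $P$ subject to $\lambda'_i\ne\lambda_i$. Then \eqref{eq:general} reads $0=(\lambda_i-\lambda_i')D_{ii}$. But $h_i^{\lambda'}(S)>0$ whenever $i\notin S$, so $D_{ii}<0$ by \eqref{eq:Dbounds}. Hence $\lambda'=\lambda$, and $a'=a$ by Proposition~\ref{prop:rost}.
\end{proof}

\begin{ex}
In Example~\ref{ex:running}, take $B=[3]$ and $k=2$. Under equal trial rates, the genotype $\{1\}$ is completed to $\{1,2\}$ or $\{1,3\}$ with equal probability. The completed data are then uniform on the three pairs, as is the completed wild type. By Theorem~\ref{thm:main}, only equal rates explain $p$. Solving \eqref{eq:balance} gives $a(\{1\})=0$, so the data also reveal that mutation $1$ triggers sampling.
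\end{ex}

\section{Estimation}

The hypothesis of Theorem~\ref{thm:main} forces sampling by the time only one minimal mutation is missing. In this section, we allow $\eps>0$ and work with a finite sample. We take $P$, $B$ and $k$ as given, and return to the selection of $P$ at the end.

Fix the unit of time by $\sum_{b\in B}\log\lambda_b=0$, and assume that $|\log\lambda_j|\le R$ for all $j$. Let $0<\pi\le1$ be a lower bound for the frequencies of interest, and put
\[
\kappa=e^{2R},\qquad\gamma=1-\frac km,\qquad c=\frac{\pi\gamma^{2\kappa}}{4\kappa^2}.
\]
The data are independent genotypes $S^{(1)},\dots,S^{(N)}$ with distribution $p$. The \emph{completion algorithm} starts from $x^1=0\in\mathbb{R}^n$ and performs the following steps for $t=1,\dots,N$.
\begin{enumerate}
\item With the rates $\mu=\exp(x^t)$, simulate a completion $U$ of $S^{(t)}$ and a completion $V$ of $\emptyset$.
\item For every $j$, put $G_j=\one\{j\in V\}-\one\{j\in U\}+\frac1m\sum_{b\in B}x^t_b$.
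\item Let $x_j^{t+1}$ be the point of $[-R,R]$ closest to $x_j^t-\eta_tG_j$, where $\eta_t=2/(c(t+1))$.
\end{enumerate}
Its output is $\widehat\lambda=\exp(x^{N+1})$. A completion is simulated by the recursion that defines $X$, so the work per genotype is linear in the size of the Hasse diagram. The algorithm is a stochastic approximation in the sense of \citet{Robbins1951}, and its update resembles contrastive divergence \citep{Hinton2002}.

\begin{thm}\label{thm:est}
Suppose that mutation $i$ and all reference mutations have frequency at least $\pi$. Let $d_i=|\pa(i)|$, and let $\ell_i$ be the number of elements of a longest chain ending at $i$. For every sampling rule,
\begin{equation}\label{eq:mse}
\E\bigl(\log\widehat\lambda_i-\log\lambda_i\bigr)^2\le K\left(\frac1N+\eps^2\right)
\quad\text{with}\quad K=\frac1{c^4}\left(\frac{d_i+2}{c^3}\right)^{2\ell_i}.
\end{equation}
The inequality also holds with a constant $K$ that depends only on $\kappa$, $\gamma$ and $\pi$.
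\end{thm}

The algorithm is not derived from a convex objective. Instead, Lemmas~\ref{lem:general} and~\ref{lem:pairs} show that its mean step points toward the true rates, first on $B$ and then along the poset. We need three estimates to make this uniform in $m$.

\begin{lem}\label{lem:bounds}
Suppose that all ratios of entries of $\mu$ are at most $\kappa$, and let $S$ be open.
\begin{enumerate}
\item[(i)] If $i\notin S$, then $h_i^\mu(S)\ge\gamma^\kappa$.
\item[(ii)] If $i,j\in B\setminus S$ are distinct, then $g_{ij}^\mu(S)\ge2\gamma^{2\kappa}/(\kappa m)$.
\item[(iii)] If $j\in B\setminus S$ and $j\not\preceq i$, then $0\le\Delta_jh_i^\mu(S)\le\kappa/(\gamma m)$.
\end{enumerate}
If all ratios of entries of $\lambda$ are at most $\kappa$, then $\eps_i\le(1+\kappa)\eps$ for every $i$.
\end{lem}

\begin{proof}
We use Bernoulli's inequality in the form $r/(r+s)\ge(r/(r+1))^s$ for $r>0$ and $s\ge1$. Suppose that $l<k$ reference mutations are present and $i$ is absent. Another reference mutation then precedes $i$ with probability at least $r/(r+\kappa)$, where $r=m-l-1$. The product of $(r/(r+1))^\kappa$ over $0\le l<k$ is $\gamma^\kappa$, which proves (i).

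In the same way, the chain reaches $k-1$ reference mutations without $i$ or $j$ with probability at least $((m-k)/(m-1))^{2\kappa}\ge\gamma^{2\kappa}$. The next reference mutation is $i$ or $j$ with probability at least $2/(\kappa m)$. This proves (ii).

For (iii), we may assume $i\notin S$. Couple the runs from $S$ and $S+j$ as before. They have the same $X_i$. Let $\rho^-$ and $\rho$ be the first times at which the run from $S$ has $k-1$ and $k$ reference mutations. The other run is completed between $\rho^-$ and $\rho$, so $0\le\Delta_jh_i^\mu(S)\le\Prob(\rho^-<X_i\le\rho)$. Mutation $i$ has intensity at most $\mu_i$, and $\E(\rho-\rho^-)\le1/((m-k)\min_b\mu_b)$. This proves (iii).

Finally, $\eps=\sum_{|S\cap B|=k}\lambda_{B\setminus S}\,a(S)$. So the probability that $i$ occurs by time $\tau$ from a genotype with exactly $k$ reference mutations is at most $\kappa\eps$. The probability that it does so from a genotype with more than $k$ is at most $\eps$.
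\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
The squared error never exceeds $4R^2\le4\kappa^2\le1/c$. If $(1+\kappa)\eps>\pi/2$, then $\eps\ge c$, and the squared error is at most $c^{-3}\eps^2$. Both claims hold in this case. We may therefore assume that $\pi_j-\eps_j\ge\pi/2$ for all $j\in B$ and all $j\preceq i$. Here we use that a predecessor of $i$ is at least as frequent as $i$.

At step $t$, write
\[
\delta_j=x_j^t-\log\lambda_j,\qquad\bar\delta=\frac1m\sum_{b\in B}\delta_b,\qquad y=\frac1m\sum_{b\in B}\delta_b^2 .
\]
Given the past, $G_j$ has mean $H_j=F_j(\mu)+\bar\delta$, and $|G_j|\le1+R\le\kappa$. Projection onto $[-R,R]$ does not increase the error. So the conditional mean of the next value of $\delta_j^2$ is at most
\begin{equation}\label{eq:step}
\delta_j^2-2\eta_t\delta_jH_j+\eta_t^2\kappa^2 .
\end{equation}

\emph{The reference set.} By Lemmas~\ref{lem:pairs} and~\ref{lem:bounds}(ii), every weight in \eqref{eq:pairs} is at least $\pi\gamma^{2\kappa}/(\kappa m)$. The ratio $\mu_b/(\mu_b+\mu_{b'})$ is the logistic function of $x^t_b-x^t_{b'}$, and this function has slope at least $1/(4\kappa)$ on $[-2R,2R]$. The symmetry of the weights gives
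\[
\frac1m\sum_{b\in B}\delta_b\bigl(F_b(\mu)+\eps_b\bigr)\ge\frac{c}{m^2}\sum_{b<b'}(\delta_b-\delta_{b'})^2=c\,(y-\bar\delta^2).
\]
Since $c\le1$ and $\eps_b\le\eps$, it follows that
\begin{equation}\label{eq:driftB}
\frac1m\sum_{b\in B}\delta_bH_b\ge cy-\eps\sqrt y\ge\frac c2\,y-\frac{\eps^2}{2c}.
\end{equation}

\emph{A single mutation.} Let $j\preceq i$, and use \eqref{eq:general} for $F_j$. Since $|\delta_j|\le\log\kappa$, the bounds \eqref{eq:Dbounds} and Lemma~\ref{lem:bounds}(i) give
\[
\delta_j(\lambda_j-\mu_j)D_{jj}=\delta_j(e^{\delta_j}-1)(-\lambda_jD_{jj})\ge\frac{\pi\gamma^\kappa}{2\kappa}\,\delta_j^2\ge c\,\delta_j^2 .
\]
For $l\ne j$, we have $|\lambda_l-\mu_l|\le\kappa|\delta_l|\lambda_l$. Moreover, $\lambda_l|D_{jl}|\le1$ for $l\prec j$, and $\lambda_l|D_{jl}|\le\kappa/(\gamma m)$ for the other $l\in B$. So the remaining terms of $H_j$ have total absolute value at most
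\[
\kappa\sum_{l\prec j}|\delta_l|+\frac{\kappa^2}\gamma\sqrt y+|\bar\delta|+(1+\kappa)\eps
\ \le\ r_j:=\frac1c\Bigl(\sum_{l\prec j}|\delta_l|+\sqrt y+\eps\Bigr).
\]
Consequently,
\begin{equation}\label{eq:driftj}
\delta_jH_j\ge\frac c2\,\delta_j^2-\frac{r_j^2}{2c}.
\end{equation}

\emph{The recursion.} Let $(u_t,z_t)$ be either $(\E y,\eps^2)$ or $(\E\delta_j^2,\E r_j^2)$ at step $t$. By \eqref{eq:step}--\eqref{eq:driftj},
\[
u_{t+1}\le(1-c\eta_t)u_t+\eta_tz_t/c+\eta_t^2\kappa^2 .
\]
As is standard for these step sizes, we multiply by $t(t+1)$ and obtain
\[
t(t+1)u_{t+1}\le(t-1)t\,u_t+(2tz_t+4\kappa^2)/c^2 .
\]
Put $s_t=1/t+\eps^2$, and suppose that $z_t\le As_t$ for all $t$, where $A\ge1$. Summing over $t$ yields
\[
u_t\le(2A+4\kappa^2)c^{-2}s_t\le Ac^{-4}s_t .
\]
This also holds for $t=1$, because $u_1\le R^2$. In particular, $\E y\le c^{-4}s_t$. Now suppose that $A'\ge c^{-4}$ and that $\E\delta_l^2\le A's_t$ for all $l\prec j$ and all $t$. Then $\E r_j^2\le c^{-2}(d_j+2)^2A's_t$, so $\E\delta_j^2\le c^{-6}(d_j+2)^2A's_t$. Induction on $\ell_j$ proves \eqref{eq:mse}.

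\emph{Uniformity.} Since $\ell_i\le d_i+1$, it remains to bound $d_i$. Under the true rates, $\E\rho\le\kappa k/(m-k)\le\kappa/\gamma$. Put $T=4\kappa/(\gamma\pi)$. The event $X_i\le T$ requires $Z_j\le T$ for all $j\preceq i$. By Markov's inequality,
\[
\frac\pi2\le\Prob(X_i\le\rho)\le\frac\pi4+(1-e^{-\kappa T})^{d_i+1}.
\]
This bounds $d_i$ in terms of $\kappa$, $\gamma$ and $\pi$.
\end{proof}

The quantity $\eps$ can be estimated directly from the data. It is automatically small if sampling takes place within a bounded time.

\begin{cor}\label{cor:bounded}
In Theorem~\ref{thm:est}, suppose that $\tau\le L$. Put $q=\exp(-e^RL)$, assume $m\ge2/q$, and take $k=m-\lfloor qm/2\rfloor$. Then the mean squared error is at most $K(1/N+e^{-qm/4})$, where $K$ depends only on $R$, $L$ and $\pi$.
\end{cor}

\begin{proof}
The reference mutations are absent at time $L$ independently, each with probability at least $q$. The Chernoff bound gives $\eps\le e^{-qm/8}$. Also $\gamma\ge q/4$, and the constants in the preceding proof do not increase with $\gamma$.
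\end{proof}

No estimator can avoid the term $\eps^2$, because rate vectors at a distance of order $\eps$ can produce identical data.

\begin{prop}\label{prop:lower}
For every $P$ and $\lambda$ there is $c_0>0$ with the following property. If $(P,\lambda,a)$ explains $p$ and $0<\eps\le1$, then the mixture $p_\eps(S)=(1-\eps)p(S)+\eps\one\{S=[n]\}$ is explained by $P$ and every $\mu$ with $\|\mu-\lambda\|\le c_0\eps$. If $p$ has overshoot probability zero, then $p_\eps$ has overshoot probability $\eps$.
\end{prop}

\begin{proof}
Let $a_\infty(S)>0$ be the expected time that the unsampled chain spends in $S\ne[n]$. For $p_\eps$ and $\lambda$, the solution of \eqref{eq:balance} is $(1-\eps)a+\eps a_\infty\ge\eps a_\infty$. The solution is a Lipschitz function of the rates near $\lambda$, uniformly in the distribution. It therefore stays nonnegative for $\|\mu-\lambda\|\le c_0\eps$, and Proposition~\ref{prop:rost} applies. The last claim is immediate.
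\end{proof}

The poset can be selected by the usual compatibility criterion, provided that each false relation has a chance to be violated before sampling.

\begin{prop}\label{prop:poset}
Suppose that all ratios of rates are at most $\kappa$, and that
\[
\Prob\bigl(X_w<X_u,\ X_w\le\min(\tau,\rho)\bigr)\ge\sigma\quad\text{whenever }u\not\preceq w .
\]
Then the largest order compatible with $N$ sampled genotypes is $P$, except with probability at most $n^2\exp\{-N(\gamma^\kappa\sigma-(1+\kappa)\eps)\}$.
\end{prop}

\begin{proof}
Apply the strong Markov property at $X_w$. On the displayed event, $u\notin S_\rho$ with conditional probability at least $\gamma^\kappa$, by Lemma~\ref{lem:bounds}(i). In that case $w\in S_\tau$, and $u\notin S_\tau$ unless $\rho<X_u\le\tau$. So each genotype refutes $u\prec w$ with probability at least $\gamma^\kappa\sigma-\eps_u$. True relations are never refuted, and a union bound finishes the proof.
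\end{proof}

\section{Relation to the Exponentially Censored Model}

Suppose that the data follow the censored model of \citet{BS2009} exactly, with $\lambda_s=1$. We ask which of its rates are still determined if we do not know that sampling was independent. Exponential sampling times are unbounded, so Corollary~\ref{cor:bounded} does not apply. The answer depends on the frequency of $i$ among the genotypes that contain $\pa(i)$, which is $\lambda_i/(1+\lambda_i)$. There is a threshold at frequency one half.

Fix $P$, $\lambda$ and $0<\beta<1$. Adjoin to $P$ a set $B$ of $m$ mutations with rate $\beta$ and no relations, and sample at an independent $\Exp(1)$ time. Let $\Theta_m$ be the set of all rate vectors $\mu$ on this poset that explain the resulting genotype distribution, normalized by $\max_{b\in B}\mu_b=\beta$.

\begin{thm}\label{thm:threshold}
Let $i\in P$.
\begin{enumerate}
\item[(a)] If $\lambda_j<1$ for all $j\preceq i$, then $\sup_{\mu\in\Theta_m}|\mu_i-\lambda_i|\to0$ as $m\to\infty$.
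\item[(b)] If $i$ is maximal and $\lambda_i>1$, then for every $m$, replacing $\lambda_i$ by any number in $[1,\lambda_i]$ gives an element of $\Theta_m$. These models remain indistinguishable if the sampling time is observed.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Let $\mu\in\Theta_m$, and mark the quantities of its explanation by a tilde. We use the true vector $\lambda$, extended by $\beta$ on $B$, as the trial vector. The true explanation gives $F_j(\lambda)=-\eps_j$. So Lemmas~\ref{lem:general} and~\ref{lem:pairs}, with the roles of $\lambda$ and $\mu$ exchanged, are formulas for $\tilde\eps_j-\eps_j$. All limits below are uniform over $\Theta_m$.

First take $k=m-1$. Then
\[
\eps=\prod_{l=1}^m\frac{l\beta}{1+l\beta}=O(m^{-1/\beta}),
\]
so $m\eps\to0$. The true reference rates are equal, so $g_{bb'}^\lambda(S)\ge2/m^2$. Also $\pi_b=\beta/(1+\beta)$. Hence $\tilde w_{bb'}\ge\beta/(2m^2)$ for large $m$. If $b$ maximizes or minimizes $\mu$ on $B$, all terms of \eqref{eq:pairs} have the same sign. Since $|\tilde\eps_b-\eps_b|\le\eps$, we get
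\[
\sum_{b'\in B}\left|\frac12-\frac{\mu_b}{\mu_b+\mu_{b'}}\right|\le\frac{2m^2\eps}\beta .
\]
Add these two inequalities. For some $b'$, both summands are at most $4m\eps/\beta$, which tends to zero. Thus $\max_B\mu/\min_B\mu\to1$, and $\max_{b\in B}|\mu_b-\beta|\to0$.

Now assume inductively that $\mu_j\to\lambda_j$ for all $j\prec i$. Fix $T$ with $e^{-T}<\pi_i$, noting that $\pi_i$ does not depend on $m$. Take $k=\lfloor m(1-e^{-\beta T})\rfloor$. Under the true rates, $\rho\to T$ in probability. Both $\eps_i$ and $\tilde\eps_i$ are at most the probability that the sampled genotype is not open, which tends to $e^{-T}$. Lemma~\ref{lem:general} gives
\[
\tilde\eps_i-\eps_i=\sum_j(1-\lambda_j/\mu_j)\,\mu_j\widetilde D_{ij}.
\]
By \eqref{eq:Dbounds} and Lemma~\ref{lem:bounds}(iii), $\mu_j|\widetilde D_{ij}|$ is at most $1$ for $j\prec i$ and is $O(1/m)$ for $j\in B$. So the sum of the terms with $j\ne i$ tends to zero. For $i\notin S$, we have
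\[
h_i^\lambda(S)\ge\Prob_{\lambda,S}(Z_i>\rho)\ge\E_{\lambda,\emptyset}\,e^{-\lambda_i\rho}\longrightarrow e^{-\lambda_iT}.
\]
The second bound in \eqref{eq:Dbounds} now yields
\[
\limsup_{m\to\infty}\ \sup_{\mu\in\Theta_m}|1-\lambda_i/\mu_i|\le\frac{e^{-(1-\lambda_i)T}}{\pi_i-e^{-T}} .
\]
Letting $T\to\infty$ proves (a).

(b) Condition on $\pa(i)$ being acquired before sampling, and let $s$ be the time elapsed since then. In the true model, sampling occurs with $i$ absent with density $\nu_0(s)=e^{-(1+\lambda_i)s}$. It occurs with $i$ present with density $\nu_1(s)=e^{-s}-\nu_0(s)$. For $\mu_i\in[1,\lambda_i]$, put
\[
u_0(s)=\frac{(\lambda_i-\mu_i)e^{-\mu_is}+e^{-(1+\lambda_i)s}}{1+\lambda_i-\mu_i},\qquad u_1(s)=e^{-s}-u_0(s).
\]
Both functions are positive for $s>0$, because $1\le\mu_i\le\lambda_i$. They satisfy $u_0(0)=1$, $u_1(0)=0$, and
\[
\frac{du_0}{ds}=-\mu_iu_0-\nu_0,\qquad\frac{du_1}{ds}=\mu_iu_0-\nu_1 .
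\]
Let $i$ have rate $\mu_i$. Sample at rate one until $\pa(i)$ is present. After that, sample at rate $\nu_0/u_0$ while $i$ is absent and at rate $\nu_1/u_1$ while it is present. These rates are locally bounded, and the displayed equations are the forward equations of the resulting process. So the sampling densities are again $\nu_0$ and $\nu_1$. Since $i$ is maximal, the other mutations are unaffected. Given their trajectories, the sampling time and the sampled state of $i$ have the same joint law in both models.
\end{proof}

The ambiguity in (b) is a version of the flip-flop phenomenon of pharmacokinetics, in which the rates of two successive steps can be exchanged.

\section{Acyclic Networks and Known Sampling Times}

Identifiability does not depend on the conjunctive form of the interactions. In an \emph{acyclic network} on $[n]$, the process starts at $\emptyset$, and a mutation $i\notin S$ occurs at rate $\lambda_i(S\cap[i-1])\ge0$, where $\lambda_i$ is an arbitrary function. After suitable numbering, this class contains the CT-CBN, its analogues with OR and XOR conditions, and all mutual hazard networks without directed cycles. Sampling rules are defined as before. For $A\subseteq[i-1]$, call the rate $\lambda_i(A)$ \emph{exposed} if the process spends positive expected time in $\{S\cap[i]=A\}$ before sampling. Other rates have no effect on the data.

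\begin{thm}\label{thm:acyclic}
Consider two acyclic networks with the same numbering, each with its own sampling rule. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] They give the same law of $(\tau,S_\tau)$, and $\E e^{s\tau}<\infty$ for all $s$.
\item[(b)] Each runs together with a set $B$ of $m\ge2$ further mutations that have positive constant rates and do not interact with the network. They give the same genotype distribution on $[n]\cup B$. This distribution is not concentrated on $\emptyset$, and no genotype in its support contains $B$.
\end{enumerate}
Then the same rates are exposed in both networks, and these rates agree. In case (b), they agree up to one common factor.
\end{thm}

\begin{proof}
Mark the second model by a tilde. In case (b), the process spends positive time at the wild type, so every element of $B$ has positive frequency. Theorem~\ref{thm:main} applies to the restriction to $B$. After rescaling time, both models therefore have the same generator $Q_B$ on subsets of $B$. Take $k=m-1$. By \eqref{eq:two}, neither model spends time before sampling in a state that is not open.

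We use induction on $i$. The process $S_t\cap[i]$ is Markov. For $A\subseteq[i-1]$, let
\[
q=\sum_{j\le i,\ j\notin A}\lambda_j(A\cap[j-1])
\]
be its total rate of leaving $A$. In case (a), let $u_A(t)=\Prob(\tau>t,\ S_t\cap[i]=A)$. In case (b), let $u_A(C)$ be the expected time before sampling with $S\cap[i]=A$ and $S\cap B=C$. We show by a second induction, on $|A|$, that $u_A=\tilde u_A$, and that all rates of leaving $A$ agree unless $u_A=0$. By this inductive hypothesis, the flow into $A$ is the same in both models. The mass removed from $A$ by sampling is observed, so it is also the same. Put $d=u_A-\tilde u_A$.

In case (a), subtracting the forward equations gives $d(t)=\int_0^t(\tilde q\tilde u_A-qu_A)\,ds$. Hence
\[
e^{qt}d(t)=(\tilde q-q)\int_0^te^{qs}\tilde u_A(s)\,ds .
\]
The left side tends to zero, because $|d(t)|\le\Prob(\tau>t)$. So $(\tilde q-q)\tilde u_A=0$ almost everywhere, and $d=0$.

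In case (b), subtracting the balance equations gives the identity of row vectors
\[
d\,(qI-Q_B)=(\tilde q-q)\,\tilde u_A .
\]
The positive function $h(C)=\E_Ce^{-q\rho}$ satisfies $(qI-Q_B)h=0$ at every open $C$, and $d$ vanishes at every other $C$. Multiplying the identity by $h$ shows that $(\tilde q-q)\tilde u_A=0$. The matrix $qI-Q_B$ is triangular, with positive diagonal entries at the open states. So again $d=0$.

In both cases, $u_A\ne0$ implies $q=\tilde q$. The terms of $q$ with $j<i$ are then exposed rates, and they agree by the induction on $i$. Hence $\lambda_i(A)=\tilde\lambda_i(A)$, which completes both inductions.
\end{proof}

Acyclicity cannot simply be dropped. Two mutations that influence each other have four rates. Sampling at $\tau=1$ gives only three free probabilities, and a continuous map from an open subset of $\mathbb{R}^4$ to $\mathbb{R}^3$ is not injective. \citet{Gotovos2021} give a similar example for exponential sampling.

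\section{Discussion}

The independence of the sampling time can be replaced, in the CT-CBN, by the requirement that sampled genotypes do not exhaust the minimal mutations. This requirement concerns the observed distribution, so the data indicate how well it holds. The error from a violation is at most of order $\eps$ under the assumptions of Theorem~\ref{thm:est}, and this order is sharp. When the requirement holds exactly, the sampling hazards become an output of the analysis. They show which genotypes bring a tumor to diagnosis or a therapy to failure, without a parametric form for that effect.

The condition is most plausible when there are many minimal mutations. The prostate, colon and breast cancer posets fitted by \citet{BS2009} have six, twelve and seven minimal elements. Their HIV poset has only two, and there one would need additional reference sites or the times of therapy failure. We have not reanalyzed these data. The constants in Theorem~\ref{thm:est} are worst-case bounds and can be very large, and we have assumed that genotypes are measured without error.

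We have also assumed that every trajectory is eventually sampled. Some assumption of this kind is necessary. For any $p$ on $J(P)$ and any $\lambda$, the solution of \eqref{eq:balance} for $\alpha p+(1-\alpha)\one\{S=[n]\}$ is close to $a_\infty$ when $\alpha>0$ is small, so it is nonnegative. If the second component of this mixture is never recorded, the recorded genotypes have distribution $p$. Thus an unrestricted loss of trajectories makes all rates compatible with the data.

It remains open which networks with cycles are identifiable under arbitrary sampling rules. The argument of Section~6 determines the total rate of leaving a state from the flow into it, and it uses acyclicity to divide this total among the individual mutations. An extension to general mutual hazard networks would need another way to make that division.

\begin{thebibliography}{99}

\bibitem[Beerenwinkel et~al.(2007)]{BES2007}
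N.~Beerenwinkel, N.~Eriksson, and B.~Sturmfels. Conjunctive Bayesian networks. \emph{Bernoulli}, 13:893--909, 2007.

\bibitem[Beerenwinkel and Sullivant(2009)]{BS2009}
N.~Beerenwinkel and S.~Sullivant. Markov models for accumulating mutations. \emph{Biometrika}, 96:645--661, 2009. arXiv:0709.2646.

\bibitem[Bradley and Terry(1952)]{Bradley1952}
R.~A. Bradley and M.~E. Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. \emph{Biometrika}, 39:324--345, 1952.

\bibitem[Gerstung et~al.(2009)]{Gerstung2009}
M.~Gerstung, M.~Baudis, H.~Moch, and N.~Beerenwinkel. Quantifying cancer progression with conjunctive Bayesian networks. \emph{Bioinformatics}, 25:2809--2815, 2009.

\bibitem[Gotovos et~al.(2021)]{Gotovos2021}
A.~Gotovos, R.~Burkholz, J.~Quackenbush, and S.~Jegelka. Scaling up continuous-time Markov chains helps resolve underspecification. In \emph{Advances in Neural Information Processing Systems 34}, 2021. arXiv:2107.02911.

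\bibitem[Hinton(2002)]{Hinton2002}
G.~E. Hinton. Training products of experts by minimizing contrastive divergence. \emph{Neural Comput.}, 14:1771--1800, 2002.

\bibitem[Meilijson(1981)]{Meilijson1981}
I.~Meilijson. Estimation of the lifetime distribution of the parts from the autopsy statistics of the machine. \emph{J. Appl. Probab.}, 18:829--838, 1981.

\bibitem[Montazeri et~al.(2016)]{Montazeri2016}
H.~Montazeri, J.~Kuipers, R.~Kouyos, et~al. Large-scale inference of conjunctive Bayesian networks. \emph{Bioinformatics}, 32:i727--i735, 2016.

\bibitem[Portier and Dinse(1987)]{Portier1987}
C.~J. Portier and G.~E. Dinse. Semiparametric analysis of tumor incidence rates in survival/sacrifice experiments. \emph{Biometrics}, 43:107--114, 1987.

\bibitem[Robbins and Monro(1951)]{Robbins1951}
H.~Robbins and S.~Monro. A stochastic approximation method. \emph{Ann. Math. Statist.}, 22:400--407, 1951.

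\bibitem[Rost(1971)]{Rost1971}
H.~Rost. The stopping distributions of a Markov process. \emph{Invent. Math.}, 14:1--16, 1971.

\bibitem[Schill et~al.(2020)]{Schill2020}
R.~Schill, S.~Solbrig, T.~Wettig, and R.~Spang. Modelling cancer progression using Mutual Hazard Networks. \emph{Bioinformatics}, 36:241--249, 2020.

\bibitem[Schill et~al.(2024)]{Schill2024}
R.~Schill, M.~Klever, A.~L\"osch, Y.~L. Hu, S.~Vocht, K.~Rupp, L.~Grasedyck, R.~Spang, and N.~Beerenwinkel. Correcting for observation bias in cancer progression modeling. \emph{J. Comput. Biol.}, 31:927--945, 2024.

\bibitem[Tsiatis(1975)]{Tsiatis1975}
A.~Tsiatis. A nonidentifiability aspect of the problem of competing risks. \emph{Proc. Natl. Acad. Sci. USA}, 72:20--22, 1975.

\bibitem[Wald(1944)]{Wald1944}
A.~Wald. On cumulative sums of random variables. \emph{Ann. Math. Statist.}, 15:283--296, 1944.

\bibitem[Yandell(1982)]{Yandell1982}
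B.~S. Yandell. Nonidentifiability of lethality in the survival experiment with serial sacrifice. \emph{Math. Biosci.}, 62:1--6, 1982.

\end{thebibliography}

\end{document}
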